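# Verifying Robustness of Register Automata over Quantised Data Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prices, pixel intensities and sensor readings take their values on a grid. Hong et al. showed that robustness of a deterministic register automaton (DRA) can be checked in polynomial time, for a fixed number of registers and non-negative affine cost increments, when perturbed letters may be arbitrary rationals. We extend this theorem to every data domain given as a finite union of intervals and arithmetic progressions with disjoint ranges, with all numbers in binary. Such domains include the rationals, the integers, and fixed- and floating-point formats. With input size $N$ and $K$ registers in total, our checker is exact, constructs witnesses, and runs in time $N^{2^{O(K)}}$. The exponent must grow exponentially. Over the integers, under edit distance or dynamic time warping, a shortest witness for a $k$-register DRA can have length $N^{2^{\Omega(k)}}$, and under the Exponential Time Hypothesis even deciding robustness takes that long. If negative increments are allowed, robustness over the rationals remains decidable in polynomial time for a fixed number of registers, while robustness over the integers becomes undecidable.

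## 1 Introduction

A data sequence records one numeric observation per position, and these observations are usually quantised. A price is a whole number of cents, a pixel has an integer intensity, and a measurement is stored as a floating-point number. The set of possible values is often too large to enumerate, yet it is not dense. Register automata describe properties of such sequences by storing a few values and comparing them with later ones.

Hong, Jiang, Lin, Markgraf, Parsert and Tan [1] use DRAs as surrogates for neural sequence classifiers. They ask whether the verdict of a DRA on a sequence $v$ survives every perturbation of cost below $\delta$. Costs are computed by a *register automaton with accumulator* (RAA). This model expresses edit distance and dynamic time warping (DTW), so the perturbed sequence need not have the length of $v$. Their main theorem states that, for a fixed number of registers and a fixed RAA with non-negative increments, the question can be decided and a counterexample constructed in polynomial time. The perturbed letters range over $\mathbb Q$. The proof depends on this, because it satisfies strict comparisons by infinitesimal offsets that cost nothing.

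This paper studies the same question when the counterexample has to be a legal input. On a grid, a strict comparison needs a whole grid step, and an interval can run out of points. The rational checker may then report counterexamples that cannot occur. Enumerating the grid avoids them, but takes time exponential in the bit length of the data.

Our approach is to bound the length of a cheapest counterexample independently of the number of grid points. We first bound shortest runs without costs, by an induction on the number of values that compete for a limited supply of points. We then add costs, by showing that in a very long run one cheap stretch can replace many others. Once the length is bounded, polynomially many values suffice.

**Contributions.** Let $N$ be the input size, with all numbers in binary.

- **Robustness verification over quantised domains.** For a fixed number of registers and non-negative affine increments, robustness is decidable in polynomial time over every finite union of intervals and arithmetic progressions with disjoint ranges (Theorem 1). The domain and the RAA are part of the input. The statement of [1, Theorem 1] is the case of the domain $\mathbb Q$.
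- **Short runs over arbitrary domains.** The length bounds behind the checker hold over every subset of $\mathbb Q$ (Lemmas 2 and 3).
- **Matching lower bounds.** Our exponent is exponential in the number of registers. Over $\mathbb Z$, this is unavoidable for writing down witnesses and, under the Exponential Time Hypothesis (ETH), for deciding robustness (Theorem 2). Over $\mathbb Q$, the exponent in [1] is linear.
- **Negative increments.** Non-negativity can be dropped from the decision problem over $\mathbb Q$. Dropping it over $\mathbb Z$ makes the problem undecidable (Theorem 3).

**Organisation.** Sec. 2 gives an example and explains the main difficulty. Sec. 3 fixes the definitions. Sec. 4 develops the checker, and Sec. 5 establishes its limits. Sec. 6 discusses related work and concludes.

## 2 Motivating Example

Let $\mathcal A$ be the one-register DRA that rejects a sequence exactly when five consecutive letters increase strictly. Let $v=5,5,5,5,5$, and measure perturbations by DTW with local cost $|v_i-w_j|$.

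*Robustness.* Over $\mathbb Q$, the rejected sequence $5,5+\epsilon,\dots,5+4\epsilon$ has cost $10\epsilon$, so $\mathcal A$ is not robust at $v$ for any $\delta>0$. Over $\mathbb Z$, a rejected sequence contains five distinct integers and costs at least $2+1+0+1+2=6$. The sequence $3,4,5,6,7$ attains this cost. Hence $\mathcal A$ is robust over $\mathbb Z$ exactly when $\delta\le6$.

*Witness length.* The values $3,4,6,7$ occur neither in $v$ nor in $\mathcal A$. They arise because strict comparisons push letters away from $5$, and a witness of length $\ell$ can push them about $\ell$ grid points away. If the cost forces $|w|=|v|$, as Manhattan distance does, this observation already leads to a polynomial-time checker.

For variable lengths the argument becomes circular. The offsets are bounded by the length, the length is bounded by the number of configurations, and that number depends on the offsets. This feedback does occur. A register that increases strictly within $[0,T]$ can do so only $T$ times, so it acts as a counter. In Sec. 5, every two additional registers square the length of the shortest witness.

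## 3 Preliminaries

**Domains.** A *piece* is a set $I$ or a *progression* $I\cap(a+h\mathbb Z)$, where $a,h\in\mathbb Q$ and $h>0$. Here $I$, the *range* of the piece, is an interval of $\mathbb Q$ with rational or infinite endpoints. A domain $\mathbb D$ is *piecewise uniform* if it is given as a finite union of pieces with pairwise disjoint ranges. Each of $\mathbb Q$ and $\mathbb Z$ is one piece. A floating-point format needs two pieces per exponent.

**Register automata.** We use the models of [1]. A $k$-register automaton has finitely many states, an initial state, final states, and $k$ registers that start at $0$. A transition reads one letter $\mathit{curr}$. Its guard is a conjunction of comparisons ($<,\le,=,\ne,\ge,>$) among the registers, $\mathit{curr}$ and rational constants. Its update assigns to each register, in parallel, a register value, a constant or $\mathit{curr}$. In a $k$-DRA no two transitions are enabled together, and the input is rejected if none is enabled.

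**Register automata with accumulators.** A $k'$-RAA $\mathcal B$ is nondeterministic, has $k'$ registers, and reads a pair $(v,w)$ with two one-way heads. Guards and updates may use the letters $\mathit{curr}_1,\mathit{curr}_2$ under the heads. A transition advances one head or both and pays an *increment* $a_1\mathit{curr}_1+a_2\mathit{curr}_2+b$ with rational coefficients. It can fire only if the heads that it reads or advances are not exhausted.

The value $\mathcal B(v,w)$ is the least total payment of a run that ends in a final state with both heads exhausted, or $\infty$ if there is no such run. Except in Sec. 5.2, every increment is non-negative whenever its guard holds. RAAs for edit, Hamming, Manhattan and DTW distance are given in [1, App. A].

**Robustness.** Let $v\in L(\mathcal A)$ and let $\delta>0$ be rational. A *witness* is a sequence $w\in\mathbb D^+\setminus L(\mathcal A)$ with $\mathcal B(v,w)<\delta$. The DRA $\mathcal A$ is *$\delta$-robust at $v$ over $\mathbb D$* if there is no witness. We write $N$ for the size of $(\mathbb D,\mathcal A,\mathcal B,v,\delta)$, with all numbers in binary.

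**Order systems.** Let $C\subset\mathbb Q$ be a finite set of *constants*. Its *gaps* are the maximal intervals of $\mathbb Q\setminus C$. The *type* of a tuple records how its entries compare with each other and with the constants.

An *order system* with $K\ge1$ registers consists of $C$, a finite state set $Q$, and a step relation on the *configurations* $Q\times\mathbb Q^K$. Whether $(p,\mu)\to(q,\nu)$ is a step must depend only on $p$, $q$ and the type of $(\mu,\nu)$. Enlarging $C$ preserves this condition. The *shape* of a configuration is its state together with its type. The *size* of the system is
$$s=|Q|\,\bigl(2K(|C|+1)\bigr)^K,$$
which bounds the number of shapes.

A *run* is a sequence of configurations joined by steps, and its *length* is the number of configurations. For $\mathbb E\subseteq\mathbb Q$, an *$\mathbb E$-run* has all its register values in $\mathbb E$. If configurations have costs, the cost of a run is the sum over all its configurations but the first.

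We often *relocate* a run by a strictly increasing map that is defined on its values and on $C$, and that fixes $C$ pointwise. The result is a run with the same shapes.

## 4 Verifying Robustness over Quantised Domains

This section proves our main result.

**Theorem 1.** *Let $\mathbb D$ be a piecewise uniform domain, $\mathcal A$ a $k$-DRA, and $\mathcal B$ a $k'$-RAA with non-negative increments, all part of the input. Put $K=k+k'+1$. In time $N^{2^{O(K)}}$, one can decide whether $\mathcal A$ is $\delta$-robust at $v$ over $\mathbb D$, and construct a witness if it is not. If all pieces of $\mathbb D$ are progressions, the witness has minimum cost.*

Lemma 1 translates the problem into an order system. Lemmas 2 and 3 bound the length of runs, first without and then with costs. Lemma 4 moves a short run into a small set of values. Lemmas 1 and 4 adapt the product construction and the vertex argument of [1].

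**Lemma 1 (Reducing robustness to an order system).** *In polynomial time one can construct an order system with $K$ registers and a polynomial-time step test, configurations $c_{\rm in},c_{\rm out}$ whose registers hold $0$, and an affine function $f_q$ for each state $q$, with the following properties. Put $\mathbb E=\mathbb D\cup C$. Let a configuration with state $q$ cost $f_q(z)$, where $z$ is its first register. Call an $\mathbb E$-run from $c_{\rm in}$ to $c_{\rm out}$ complete.*

1. *Complete runs encode exactly the accepting runs of $\mathcal B$ on pairs $(v,w)$ with $w\in\mathbb D^+\setminus L(\mathcal A)$, with the same cost.*
2. *Every configuration of a complete run has non-negative cost.*
3. *$C$ contains $0$, the finite endpoints of the ranges of $\mathbb D$, and the solutions of $f_q(x)=0$ and $f_q(x)=\delta$ for each non-constant $f_q$.*

*Proof.* The registers are $z$, which holds the letter under the second head, and those of $\mathcal A$ and $\mathcal B$. Besides the states of $c_{\rm in}$ and $c_{\rm out}$, there is a state for each choice of:

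- a state of $\mathcal A$ or a rejecting sink;
- a position $i$ of the first head;
- a flag saying whether the second head is exhausted;
- a transition $t$ of $\mathcal B$ that is about to fire.

For such a state, $f_q(z)$ is the increment of $t$ at $(v_i,z)$. We put $f_q=0$ if $t$ needs an exhausted head, and also for the two special states. Let $C$ consist of the numbers in (3), the letters of $v$, and the constants of both automata.

To *load* a letter is to give $z$ any value outside $C\setminus\mathbb D$. On an $\mathbb E$-run, this chooses an arbitrary element of $\mathbb D$. The first step loads a letter and selects a transition leaving the initial state of $\mathcal B$.

Each later step checks that $t$ is enabled and executes it. If $t$ advances the second head, the step also feeds $z$ to $\mathcal A$, and then loads a letter or declares the head exhausted. Finally, the step selects a transition leaving the target of $t$. It may instead go to $c_{\rm out}$ if that target is final, both heads are exhausted, and $\mathcal A$ is not in a final state.

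All these conditions depend only on types, and (1) holds by construction. Every transition selected on a complete run is found to be enabled, which gives (2). ∎

The next lemma involves no costs and no assumption on the domain. Its induction is in the style of Rackoff [2], and its count of sorted depths follows the idea of thin configurations of Künnemann et al. [3].

**Lemma 2 (Short runs).** *Take an order system of size $s$ with $K$ registers, and any set $\mathbb E\subseteq\mathbb Q$. If an $\mathbb E$-run leads from $c$ to $c'$, then so does one of length at most $s^{6\cdot100^K}$.*

*Proof.* A gap is *full* if it is contained in $\mathbb E$. A value is *scarce* if it lies in a gap that is not full. Adding constants creates no new scarce values.

A *strand* of a run is a weakly monotone sequence that picks one register value from each configuration. A run has *rank* $(j,r)$ if it has $r$ strands such that every configuration holds at most $j$ distinct scarce values besides the values picked from it. Every run has rank $(K,0)$, so it suffices to prove the following claim for $j+r\le K$:

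> If an $\mathbb E$-run of rank $(j,r)$ leads from $c$ to $c'$, then so does an $\mathbb E$-run of length at most $s^{e(j,r)}$, where $e(j,r)=6\cdot100^j\cdot12^r$.

We use induction on $2j+r$, for all systems and all sets $\mathbb E$ at once.

*Preparation.* Add the values of $c$ and $c'$ to the constants, obtaining $C'$. Gaps and scarcity now refer to $C'$. Let the state also name, for each strand, a register that holds it. Keep only the steps in which each named value moves weakly in the direction of its strand, and in which both configurations hold at most $j$ other scarce values.

These conditions depend only on states and types, so they define an order system $\mathcal S'$. All its runs with at least one step have rank $(j,r)$. Even with one more constant, its size is at most $s\cdot K^K(4K)^K\le s^3$.

The given run lifts to $\mathcal S'$. Let $\rho=c_0\cdots c_n$ be a shortest $\mathbb E$-run of $\mathcal S'$ between the lifted ends. It projects to a run of the original system, so we only need to bound its length. We may assume $n\ge1$. Note that $c_0$ and $c_n$ hold only constants.

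*Case $r\ge1$: removing a strand.* Put $\Lambda=s^{3e(j,r-1)}$. A stretch of $\rho$ on which the first strand keeps one value has rank $(j,r-1)$ once that value is made a constant. By induction and the minimality of $\rho$, it has length at most $\Lambda$.

We show that the first strand takes at most $K(2r+1)\Lambda$ values in any gap $G$ that it visits. If $G$ is full, the stretch on which the strand lies in $G$ has rank $(j,r-1)$, so its length is at most $\Lambda$. If $|G\cap\mathbb E|\le K(2r+1)\Lambda$, there is nothing to prove.

In the remaining case, extend the strand's visit to a maximal time interval $[a,b]$ throughout which some register lies in $G$. Then $0<a\le b<n$. Each strand lies in $G$ during an interval of time. Hence $[a,b]$ splits into at most $2r+1$ parts, on each of which the set of strands in $G$ is fixed. Each part has rank $(j,r-1)$ with respect to the larger domain $\mathbb E\cup G$:

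- If some strand lies in $G$, drop it. Its values are no longer scarce.
- Otherwise, in every configuration one of the at most $j$ other scarce values lies in $G$ and is no longer scarce. This leaves room to drop the first strand.

By induction, replace each part by an $(\mathbb E\cup G)$-run of $\mathcal S'$ of length at most $\Lambda$. The new run from $c_{a-1}$ to $c_{b+1}$ has at most $K(2r+1)\Lambda$ values in $G$, so we can relocate them into $G\cap\mathbb E$. Its two ends hold no value in $G$ and do not change. Minimality of $\rho$ gives $b-a+1\le(2r+1)\Lambda$, which proves the bound for $G$.

The first strand therefore takes at most $2K(|C'|+1)(2r+1)\Lambda\le s^6\Lambda$ values in all. So $\rho$ has length at most $s^6\Lambda^2\le s^{e(j,r)}$.

*Case $r=0$: lowering the values.* Let $U$ be the set of values of $\rho$. Among the $U$-runs of $\mathcal S'$ with the same ends and length, take one with the least sum of all register values, and call it $\rho$ again.

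A *stay* of a value is a maximal time interval throughout which some register holds it. Two stays *touch* if their union is an interval. Let $u'<u$ be consecutive elements of $U$ in the same gap, and let $J$ be a stay of $u$. Then some stay of $u'$ touches $J$. Otherwise, replacing $u$ by $u'$ during $J$ would preserve the type of every step and lower the sum.

Fix a time $i$ and a scarce value $u$ of $c_i$. List consecutive elements $u=u_0>u_1>\dots>u_d$ of $U$, going as far as possible without leaving the gap or reaching another value of $c_i$. Call $d$ the *depth* of $u$. The shape of $c_i$ and these depths determine its scarce values, from the bottom of each gap upwards.

*Deep values create strands.* Suppose $d\ge1$. By the previous step, there are stays $J_0\ni i,J_1,\dots,J_d$ of $u_0,\dots,u_d$ such that consecutive ones touch. The stays $J_1,\dots,J_d$ avoid $i$, so they all lie on one side of $i$. They carry $d$ distinct values. Hence the interval $J_0\cup\dots\cup J_d$ extends at least $d/K$ time points beyond $i$ on that side.

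For $t=i$ and each such time point $t$, let $y_t$ be the largest $u_l$ with $t\in J_l$. This sequence does not increase as $t$ moves away from $i$. Indeed, if $t\in J_l$, then $J_0\cup\dots\cup J_l$ contains all times between $i$ and $t$. So $(y_t)$ is a strand of scarce values. Different scarce values of $c_i$ give strands with disjoint sets of values.

For $1\le p\le j$, put $\Lambda_p=s^{3e(j-p,p)}$. Suppose that $2p-1$ scarce values of $c_i$ had depth at least $K\Lambda_p$. Then $p$ of their strands would extend to the same side. They would give a stretch of rank $(j-p,p)$ and length $\Lambda_p+1$, which could be shortened by induction. Therefore the $m$-th largest depth in $c_i$ is less than $K\Lambda_{\lceil m/2\rceil}$.

*Counting.* No two configurations of $\rho$ agree in both shape and scarce values. If they did, some order automorphism of $\mathbb Q$ that moves only points of full gaps would send the later one to the earlier one. This automorphism preserves $\mathbb E$ and fixes $c_n$, so applying it to the suffix would shorten $\rho$.

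We can specify the shape, the order of the depths, and their values. Thus $\rho$ has length at most
$$s^3\cdot K!\cdot\prod_{m=1}^{j}K\Lambda_{\lceil m/2\rceil}\;\le\;s^5\prod_{p=1}^{j}\Lambda_p^2 .$$
The exponent of $s$ on the right is $5+36\cdot100^j\sum_{p=1}^j0.12^p\le6\cdot100^j=e(j,0)$. ∎

Shortening a run in this way may make it more expensive, so costs need a second argument. Call a cost function $\gamma$ on configurations *balanced* if it is non-negative and $\gamma(c)\le2\gamma(c')$ whenever $c$ and $c'$ have the same shape.

**Lemma 3 (Short cheap runs).** *Take an order system of size $s$ with $K$ registers, a balanced cost function, and any set $\mathbb E\subseteq\mathbb Q$. For every $\mathbb E$-run there is one with the same ends, no greater cost, and length at most $s^{2^{O(K)}}$.*

*Proof.* Put $P=s^{6\cdot100^K}$, $M=KP$ and $n=4M+2$. We show that an $\mathbb E$-run longer than
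$$s\,(M+1)^K(Kn)^{6^K}=s^{2^{O(K)}}$$
can be made shorter without raising its cost. Repeating this proves the lemma.

*A regular subsequence.* Write $x^1<\dots<x^m$ for the distinct values of a configuration. By the pigeonhole principle, $(Kn)^{6^K}$ configurations of the run agree in shape and in all the numbers
$$\min\bigl(M,\;|\mathbb E\cap(x^l,x^{l+1})|\bigr),\qquad 1\le l<m. \tag{1}$$
We use two standard facts.

- Any sequence of $p^3$ numbers has a subsequence of length $p$ that is constant or strictly monotone, by the Erdős–Szekeres theorem [4].
- Among $p^2$ non-empty open intervals, $p$ are pairwise disjoint or $p$ have a common point. This follows by colouring them greedily from left to right.

Apply the first fact to each $x^l$ and the second to each $(x^l,x^{l+1})$. This leaves $Kn$ configurations.

Put $l$ and $l+1$ in the same *cluster* if their intervals are pairwise disjoint. In that case $x^l$ and $x^{l+1}$ move strictly in the same direction. If they increase, then $x^{l+1}$ in one configuration is at most $x^l$ in the next, and symmetrically if they decrease.

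Keep every $K$-th configuration, obtaining $d_1,\dots,d_n$. A cluster has at most $K$ members, so it is now of one of two kinds. A *stationary* cluster is a single unchanging value. In a *moving* cluster, the values in $d_i$ form a block $X_i$, and either $X_1<\dots<X_n$ or $X_1>\dots>X_n$ elementwise.

The common points separate different clusters throughout the subsequence. Since all $d_i$ have the same shape, the convex hull of the blocks of a moving cluster contains no constant. Hence all pairs $(d_i,d_{i'})$ with $i<i'$ have the same type.

*Stretching.* Put $a=M+1$ and $b=3M+2$, and let $a\le i<b$. We claim that every $\mathbb E$-run of length at most $P$ from $d_i$ to $d_{i+1}$ can be relocated to an $\mathbb E$-run from $d_a$ to $d_b$.

The constants and the values of $d_i,d_{i+1}$ cut $\mathbb Q$ into open intervals. Each such interval $J$ corresponds to an interval $J'$ cut out by the constants and the values of $d_a,d_b$. The run has at most $M$ values, so it suffices to check that
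$$|J'\cap\mathbb E|\ge\min(M,|J\cap\mathbb E|).$$
There are three cases.

- If no endpoint of $J'$ belongs to a moving cluster, then $J'=J$.
- If both endpoints belong to one block, the inequality holds because the numbers (1) agree.
- Otherwise, $J'$ borders a block $X_a$ or $X_b$ from outside. It then contains all of $X_1,\dots,X_{a-1}$, or all of $X_{a+1},\dots,X_{b-1}$, or all of $X_{b+1},\dots,X_n$. Each list has at least $M$ blocks, and these lie in $\mathbb E$.

*Comparing costs.* For $a\le i<b$, let $\omega_i$ be the largest cost of a configuration in the stretch after $d_i$, up to and including $d_{i+1}$. Choose $i$ with the least $\omega_i$.

Restrict the system to the shapes that occur in this stretch, which include the shape of $d_i$. The restriction is an order system of size $s$. By Lemma 2, it has an $\mathbb E$-run of length at most $P$ from $d_i$ to $d_{i+1}$. Relocate this run so that it leads from $d_a$ to $d_b$.

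Shapes are preserved and the cost function is balanced, so the new stretch costs at most $2P\omega_i$. The original stretch from $d_a$ to $d_b$ costs at least $(b-a)\omega_i\ge2P\omega_i$ and is longer than $P$. Replacing it shortens the run. ∎

We return to the system of Lemma 1. By property (3), each gap is full, misses $\mathbb E$, or meets $\mathbb E$ in a progression.

Let $B$ be the product of the denominators of $\delta$, of the constants, of the coefficients of the $f_q$, and of the numbers $a,h$ defining the progressions. Then $\delta$ and the constants are multiples of $1/B$. So is $f_q(x)$ whenever $x$ is a constant or lies on one of the progressions. Let $A\ge1$ be an integer bound on the absolute slopes of the $f_q$. Both numbers have polynomial bit length.

For $n\ge1$, put $\theta=1/(2ABKn^2)$. Let $V_n\subseteq\mathbb E$ consist of $C$ and the following points, for each gap $G$ and each finite endpoint $c$ of $G$:

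- if $G$ is full, its points at distances $\theta,2\theta,\dots,Kn\theta$ from $c$;
- otherwise, the $Kn$ points of $G\cap\mathbb E$ nearest to $c$, or all of them if there are fewer.

**Lemma 4 (Packing the values).** *A complete run of length at most $n$ and cost below $\delta$ can be relocated to a complete $V_n$-run of cost at most $\delta-1/(2B)$. If no gap is full, the cost does not increase.*

*Proof.* Regard the cost as an affine function of the distinct values of the run outside $C$. Every configuration has cost in $[0,\delta)$. By property (3), $f_q$ is therefore constant whenever $z$ lies in an unbounded gap. Values in such gaps can be relocated into $V_n$ at no cost.

Let $u_1<\dots<u_m$ be the values in a bounded gap $G$, where $1\le m\le Kn$. If $G\cap\mathbb E$ is a progression, let $h$ be its spacing and $\alpha,\beta$ its extreme points. If $G$ is full, let $h=0$ and let $\alpha,\beta$ be its endpoints. The numbers
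$$u_1-\alpha,\quad u_2-u_1-h,\quad\dots,\quad u_m-u_{m-1}-h,\quad\beta-u_m$$
are non-negative and have a fixed sum. They therefore range over a simplex, and the cost is least at a vertex. At a vertex, an initial segment of the values equals $\alpha,\alpha+h,\dots$ and the remaining values equal $\dots,\beta-h,\beta$.

Choose a minimising vertex in every bounded gap. The resulting cost is a multiple of $1/B$ below $\delta$, so it is at most $\delta-1/B$. Only in full gaps have values collapsed onto endpoints. Spread these into the gap with spacing $\theta$, in their original order. There is room, since $Kn\theta<1/B$. The cost changes by at most $nA\cdot Kn\theta=1/(2B)$. ∎

*Proof of Theorem 1.* Apply Lemma 1.

*Balancing the costs.* For an integer $t\ge1$, define the truncated cost
$$\tilde f_q(x)=\begin{cases}0&\text{if }f_q(x)\le2^{-t}\delta,\\ \min(f_q(x),\delta)&\text{otherwise.}\end{cases}$$
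It is balanced once we add, for each non-constant $f_q$, the solutions of $f_q(x)=2^{-i}\delta$ with $0\le i\le t$ to the constants. We use these extra constants only when applying Lemma 3. The length bound of that lemma is then at most $\ell=(Nt)^E$, for an explicit $E=2^{O(K)}$.

Since $\log(2B\delta)\le N^{O(1)}$, we can choose $t\le(NE)^{O(1)}$ with
$$\ell\cdot2^{-t}\delta<1/(2B).$$
For this choice, $\ell\le N^{2^{O(K)}}$.

*A short run on few values.* Suppose there is a complete run of cost below $\delta$. By Lemma 4 there is one of cost at most $\delta-1/(2B)$. Its truncated cost is no larger, by property (2) of Lemma 1.

Lemma 3 now gives a complete run of length at most $\ell$ and no greater truncated cost. No configuration of this run has $f_q(z)\ge\delta$. Its true cost therefore exceeds its truncated cost by at most $\ell2^{-t}\delta<1/(2B)$, and so is below $\delta$. A second application of Lemma 4 moves its values into $V_\ell$.

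*The algorithm.* Build the graph of steps on $Q\times V_\ell^K$, omitting configurations of negative cost. Weight each edge by the cost of its target. This graph has size $N^{2^{O(K)}}$. It has a path of weight below $\delta$ from $c_{\rm in}$ to $c_{\rm out}$ exactly when a witness exists. Dijkstra's algorithm finds a cheapest path, and if its weight is below $\delta$, the letters loaded along it form a witness.

If all pieces are progressions, no gap is full and all costs are multiples of $1/B$. Then none of the three transformations above increases the cost. Hence the witness found has minimum cost. ∎

For edit and Hamming distance, the same proof checks infinitely many reference sequences at once.

**Corollary 1.** *In the setting of Theorem 1, suppose that no increment mentions $\mathit{curr}_1$, and let $\mathcal P$ be a further register automaton. For a fixed total number of registers, one can decide in polynomial time whether $\mathcal A$ is $\delta$-robust over $\mathbb D$ at every $v\in\mathbb D^+\cap L(\mathcal P)\cap L(\mathcal A)$.*

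*Proof.* In Lemma 1, load the letters of $v$ into a further register, just as for $w$. Feed them to $\mathcal P$ and to a second copy of $\mathcal A$, and require both to accept. The cost of a configuration is still an affine function of $z$, so the rest of the proof is unchanged. ∎

## 5 Limits of Robustness Checking

### 5.1 Dependence on the Number of Registers

Over $\mathbb Q$, the graph of [1] has size $N^{O(k)}$ for a fixed RAA. We show that the larger exponent in Theorem 1 is inherent in quantised data. We use ETH in the following form, which the sparsification lemma [5] shows to be equivalent to the usual one: for some $c_0>0$, satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $O(2^{c_0\mu})$.

**Theorem 2.** *Let $\mathbb D=\mathbb Z$, and let the cost be edit distance or DTW, with constants and $\delta$ in binary.*

1. *For every fixed $k\ge2$, there are arbitrarily large non-robust instances with a $k$-DRA in which every witness has length at least $N^{2^{\lfloor k/2\rfloor}-o(1)}$.*
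2. *Under ETH, there is $c>0$ such that, for every fixed $k\ge4$, robustness of $k$-DRAs cannot be decided in time $O(N^{c\,2^{k/2}})$.*

We describe the automata by nondeterministic *programs*. A program is a finite graph with an entry and an exit, acting on integer registers that start at $0$. Each edge carries one instruction:

- $\mathsf{skip}$;
- an assignment $x:=b$, for a constant $b\ge0$;
- a test $x=0$;
- $\mathsf{raise}(x,b)$, which replaces $x$ by any integer in $(x,b]$ and blocks if there is none.

A program cannot insist that a raise adds exactly one. It can still force long loops, by repeated squaring in the manner of Lipton [6]. Fix $n\ge2$ and put $T_i=n^{2^i}$. For a program $X$, a number $1\le a\le T_i$, and $d\in\{0,1\}$, define
$$\begin{aligned}
\mathsf{For}_0(X)&:\quad X;\dots;X\quad(n\text{ copies}),\\
\mathsf{Move}_i(x,y,d)&:\quad y:=0;\ \mathsf{For}_i\bigl(\mathsf{raise}(x,T_i+d)\ \textbf{or}\ \mathsf{raise}(y,T_i)\bigr),\\
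\mathsf{Dec}_i&:\quad \mathsf{Move}_i(x_i,y_i,1);\ \mathsf{Move}_i(y_i,x_i,0),\\
\mathsf{Rep}_i(a,X)&:\quad x_i:=a;\ \textbf{repeat}\ X;\ \mathsf{Dec}_i\ \textbf{until}\ x_i=0,\\
\mathsf{For}_{i+1}(X)&:\quad \mathsf{Rep}_i\bigl(T_i,\mathsf{For}_i(X)\bigr).
\end{aligned}$$
A loop may always start another round, but can exit only through its test.

We say that a program *forces $a$ rounds* of $X$ if two conditions hold for all initial register values. First, every execution that reaches the exit runs $X$ at least $a$ times. Second, the choices outside $X$ can be made so that no instruction outside $X$ blocks and $X$ is called exactly $a$ times.

**Lemma 5 (Forcing long loops).** *If $X$ modifies no register $x_h,y_h$ with $h<i$, then $\mathsf{For}_i(X)$ forces $T_i$ rounds of $X$. If $X$ does not modify $x_i$, then $\mathsf{Rep}_i(a,X)$ forces $a$ rounds of $X$.*

*Proof.* The claim is clear for $\mathsf{For}_0$. Assume it for $\mathsf{For}_i$, and start either of the two moves of $\mathsf{Dec}_i$ with its source register $x$ equal to $u\in[0,T_i]$.

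The register $x$ can be raised at most $T_i+d-u$ times. So $y$ is raised at least $u-d$ times, and ends in $[\max(0,u-d),T_i]$. If $u\ge d$, then exactly $T_i$ raises by one can achieve $y=u-d$.

Hence $\mathsf{Dec}_i$ keeps $x_i$ in $[0,T_i]$ and lowers it by at most one. It can lower it by exactly one when $x_i\ge1$. This proves the claim for $\mathsf{Rep}_i$. It follows that $\mathsf{For}_{i+1}$ forces $T_i^2=T_{i+1}$ rounds. ∎

*Proof of Theorem 2.*

*From programs to DRAs.* Number the edges of a $k$-register program by positive integers. Encode each executed instruction by two letters: its edge number, followed by the new value for a raise and by $0$ otherwise. A $k$-DRA $\mathcal A$ with linearly many transitions rejects exactly the integer sequences that encode executions from entry to exit. It follows the encoded execution and enters an accepting sink at the first violation. It accepts the one-letter sequence $v=0$.

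Let $R$ bound the number of edges and all constants. If the exit is reachable, it is reachable without repeating a configuration. This gives a rejected sequence of fewer than $2(R+1)^{k+1}$ letters, all in $[0,R]$. Its edit and DTW distances from $v$ are below $\delta=2(R+1)^{k+2}$. So the instance is non-robust exactly when the exit is reachable.

*Long witnesses.* Let $m=\lfloor k/2\rfloor$. The program $\mathsf{For}_m(\mathsf{skip})$ has $2m$ registers and $O(3^mn)$ edges. For fixed $k$, the instance has size $O(n\log n)$. By Lemma 5, witnesses exist and all have length at least $n^{2^m}$. This proves (1).

*Hardness.* The textbook reduction [7, Sec. 34.5.5] turns a 3-CNF formula with $\mu$ clauses into a Subset Sum instance. It has $O(\mu)$ positive numbers $a_l<2^\beta$, where $\beta=O(\mu)$. Let $\Sigma$ be their sum and $b$ the target, where we may assume $0\le b\le\Sigma$.

Put $m=\lfloor k/2\rfloor-2$ and $n=2^{\lceil\beta/2^m\rceil}$, so that $T_m\ge2^\beta$. With two further registers $r,r'$, run the following for each $l$ in turn:
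$$\mathsf{Rep}_m\bigl(a_l,\mathsf{raise}(r,b)\bigr)\quad\textbf{or}\quad\mathsf{Rep}_m\bigl(a_l,\mathsf{raise}(r',\Sigma-b)\bigr).$$
By Lemma 5, the exit is reachable exactly when the numbers split into two parts with sums at most $b$ and $\Sigma-b$. This means that some subset has sum $b$.

The program uses $2m+4\le k$ registers. For fixed $k$, the instance is built in time $2^{\beta/2^m}\mu^{O(1)}$. Since $2^{k/2}<6\cdot2^m$, an algorithm as in (2) would decide the formula in time $(2^{\beta/2^m}+2^{6c\beta})\mu^{O(1)}$. We may assume $c\,2^{k/2}\ge1$, because deciding robustness takes at least linear time. The bound is then $2^{6c\beta}\mu^{O(1)}$. For a small enough $c$, independent of $k$, this contradicts ETH. ∎

### 5.2 Negative Increments

Both Theorem 1 and [1, Theorem 1] assume non-negative increments. Whether this is needed depends on the domain.

**Theorem 3.** *Allow increments of either sign.*

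1. *Over $\mathbb Q$, robustness is decidable in time $N^{O(K)}$, where $K=k+k'+1$.*
2. *Over $\mathbb Z$, robustness is undecidable, already for $2$-DRAs, $\delta=1$, and one fixed RAA without registers.*

*Proof.*

*Rationals.* We use a corner-point argument, as in [1, 8]. Lemma 1 holds apart from property (2). Choose a *divider* inside each gap. Let $H$ be the graph of shapes with respect to the constants and dividers, restricted to shapes in which no register equals a divider. Join two shapes if some step connects them. The graph can be built in time $N^{O(K)}$, and by density each of its paths is followed by a run.

Give a shape with state $q$ the weight $f_q(\hat z)$. Here $\hat z=z$ if $z\in C$. Otherwise, $\hat z$ is the end of the gap of $z$ that lies on the same side of the divider as $z$, with infinite ends written as $\pm\Omega$. A path then has weight $\alpha+\beta\Omega$. For every large $\Omega$, relocation gives runs along this path whose costs are arbitrarily close to its weight.

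We claim that a witness exists exactly when some path from the shape of $c_{\rm in}$ to that of $c_{\rm out}$ satisfies one of these conditions:

- $\beta<0$;
- $\alpha<\delta$, and no $\hat z$ on the path is infinite.

Each condition gives a witness, by the preceding paragraph. Conversely, take a complete run of cost below $\delta$. The closure of the set of its relocations is a product of simplices, for the bounded gaps, and cones, for the unbounded gaps. An extreme ray of such a cone moves all values beyond some point outwards.

If the cost decreases along an extreme ray, relocate so that exactly those values lie on an infinite side of a divider. This gives a path with $\beta<0$. Otherwise the cost is least at a vertex, which gives a path of the second kind.

Each condition is decided by the Bellman–Ford algorithm on the permitted shapes that lie on a path between the two ends. A negative cycle there means that the condition holds.

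*Integers.* Halting of deterministic two-counter machines started with zero counters is undecidable [9]. Encode a machine step by three letters $\sigma,x,x'$. Here $\sigma\in\{-1,0,1\}$ is the prescribed change of the counter concerned, and $x,x'$ are its old and new values.

A $2$-DRA keeps the counters in its registers and follows the machine's control. It checks $\sigma$, checks that $x$ is the stored value, checks that $x'-x$ has sign $\sigma$, and stores $x'$. It rejects exactly the sequences that pass these checks and end in the halting state. We may assume that the machine takes at least one step, so the DRA accepts $v=0$.

A fixed RAA skips $v$ and charges $\sigma x'-\sigma x-|\sigma|$ for each triple, one term per letter. On a rejected integer sequence, each triple costs a non-negative integer, which is zero exactly when $x'=x+\sigma$. So a witness of cost below $1$ exists exactly when the machine halts. ∎

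## 6 Related Work and Conclusion

The robustness problem, the RAA model, and the reduction to shortest paths over $\mathbb Q$ are due to Hong et al. [1]. Restricting linear costs to corner points is also standard for weighted timed automata [8].

Automata with order constraints over non-dense domains have been studied by Čerāns [10], Segoufin and Toruńczyk [11], Bozzelli and Pinchinat [12], and Demri and Quaas [13]. The principle that a run survives when the distances between its values are widened comes from this line of work. These papers concern qualitative questions such as emptiness and model checking. We are not aware of an earlier bound, with or without costs, that is polynomial in the bit length of the constants for every fixed number of registers.

The form $N^{2^{\Theta(k)}}$ parallels coverability in vector addition systems [2, 3, 6], from which we borrow the ideas noted in Secs. 4 and 5. The registers in our lower bound behave like the increment-and-reset counters of R-automata [14].

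In summary, for a fixed number of registers and non-negative affine increments, exact robustness checking stays polynomial when witnesses must respect a piecewise uniform number format. Quantisation raises the exponent from linear to exponential in the number of registers, and makes non-negativity essential.

Some questions remain open. The bases of the exponentials in Theorems 1 and 2 differ, and we have not tried to optimise the upper one. Over $\mathbb Q$, the checker of [1] has the better running time. Corollary 1 does not cover DTW or Manhattan distance, whose increments depend on two unknown values when the reference sequence varies.
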